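# A Short Proof that Subsumption Chains Can Be Exponentially Long

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short proof of the theorem of Arias and Khardon that function free clauses of bounded size form exponentially long proper subsumption chains. Each binary word $w$ is assigned a clause describing the decision diagram that compares its input with $w$. One lemma shows that subsumption orders these clauses lexicographically. For a ternary predicate, $v$ variables and $v/2$ literals, this raises the chain length from $2^{\sqrt v/2}$ to $2^{\lfloor v/4\rfloor}$. It is also shown that a binary predicate suffices for length $2^{\Omega(v)}$. Finally, the paper gives short proofs of two related bounds of Arias and Khardon, on chains over predicates of large arity and on the number of pairings.

## 1 Introduction

Many algorithms in Inductive Logic Programming look for a clause by taking small steps in the subsumption order (see [8]). The length of proper chains in this order determines how long such a search can keep moving in one direction. Chains can be infinite if clauses are allowed to grow, so the question of interest is how long they can be when every clause is small.

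Arias and Khardon [2] showed that they can still be very long. Their main theorem on chains [2, Theorem 3.12] assumes a predicate symbol of arity at least 3. For every $v\ge 9$, it gives a proper chain of at least $2^{\sqrt v/2}$ function free clauses, each with at most $v$ variables and $v/2$ literals. Their proof, the only earlier one we know, generates a sequence of clauses by a rewriting process over a predicate of large arity. It estimates the length of the sequence through a recurrence in two parameters, and establishes properness in five lemmas on the structure of the clauses. A further transformation, with its own correctness proof, reduces the arity to 3. The quadratic cost of that transformation produces the square root in the bound.

Section 3.1 proves this theorem with the larger bound $2^{\lfloor v/4\rfloor}$. We write down one ternary clause for each binary word of length $n$, so there is no recurrence to solve and no arity to reduce. An explicit substitution gives subsumption in one direction, and a walk that gets stuck rules out the other.

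The ingredients are familiar. The clause for $w$ is a layered form of the usual ordered binary decision diagram [4] for comparison with a constant. Excluding homomorphisms by means of walks and levels is a standard method for directed graphs [5]. Barceló, Romero and Zeume [3, Proposition 8] use small layered ternary queries with exponentially large unfoldings to bound the size of query approximations. Kriegel [7] obtains chains of non-elementary length in the description logic $\mathcal{EL}$, but without a size bound on the intermediate concepts. Our contribution is the observation that the comparison diagrams map into one another, and therefore form a chain all of whose members are small.

The remaining sections are independent of the main proof. Section 3.2 lowers the arity to 2. Section 3.3 recovers the bound for large arity in [2, Theorem 3.10] with its exact parameters. Section 4 treats the other result for which [2] uses arity reduction, the lower bound on the number of pairings. The results of [2] on inequated clauses, teaching dimension and query counts are not reproved here.

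## 2 Preliminaries

We follow the terminology of [2, 8]. All clauses constructed below are finite sets of atoms whose arguments are variables. In particular, they are function free. A substitution replaces all variables simultaneously.

We write $C\preceq D$, and say that $C$ *subsumes* $D$, when $C\theta\subseteq D$ for some substitution $\theta$. We write $C\prec D$ when $C\preceq D$ and $D\not\preceq C$. A *proper chain* of *length* $m$ is a sequence $C_1\prec\dots\prec C_m$.

A predicate can be replaced by one of larger arity by repeating the last argument of every atom. This operation is injective on atoms and commutes with substitutions. It therefore preserves both $\preceq$ and $\not\preceq$, as well as the numbers of variables and literals.

Binary words of equal length are ordered lexicographically. Thus $u<w$ means that there is a position $k$, the *first difference*, with $u_k=0$, $w_k=1$, and $u_i=w_i$ for all $i<k$.

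## 3 On Chains of Small Clauses

### 3.1 One Ternary Predicate Gives Long Chains

Let $p$ be a ternary predicate symbol and fix $n\ge1$. We use the $3n+1$ variables
$$x_0,\dots,x_{n-1},\qquad y_1,\dots,y_n,\qquad z_1,\dots,z_{n+1},$$
and we let $x_n$ be another name for $z_n$. For $1\le i\le n$ define the atoms
$$A_i^0=p(x_{i-1},x_i,y_i),\qquad A_i^1=p(x_{i-1},z_i,x_i),\qquad B_i=p(z_i,z_{i+1},z_{i+1}).$$
The clause of a word $w\in\{0,1\}^n$ is
$$C_w=\{A_1^{w_1},\dots,A_n^{w_n},\;B_1,\dots,B_n\}.$$

We read an atom $p(s,t_0,t_1)$ as an edge labelled 0 from $s$ to $t_0$ together with an edge labelled 1 from $s$ to $t_1$. Intuitively, a walk from $x_0$ compares its labels with $w$. It stays on the $x$'s while they agree, moves to the $z$'s if it falls below $w$, and stops at a $y$ if it exceeds $w$.

**Example 3.1** *For $n=2$ the construction gives the chain*
$$
\begin{array}{rcl}
&C_{00}=&\{p(x_0,x_1,y_1),\ p(x_1,z_2,y_2),\ B_1,\ B_2\}\\
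\prec&C_{01}=&\{p(x_0,x_1,y_1),\ p(x_1,z_2,z_2),\ B_1,\ B_2\}\\
\prec&C_{10}=&\{p(x_0,z_1,x_1),\ p(x_1,z_2,y_2),\ B_1,\ B_2\}\\
\prec&C_{11}=&\{p(x_0,z_1,x_1),\ p(x_1,z_2,z_2),\ B_1,\ B_2\}.
\end{array}
$$
*The middle step uses $\{x_1\mapsto z_1,\ y_1\mapsto x_1\}$, which folds the second atom onto $B_1$.*

**Lemma 3.1** *If $u<w$, then $C_u\prec C_w$.*

**Proof:** Let $k$ be the first difference. Let $\theta$ be the substitution
$$y_k\mapsto x_k,\qquad x_i\mapsto z_i\ \ (i\ge k),\qquad y_i\mapsto z_i\ \ (i>k),$$
which fixes all other variables. It maps every atom of $C_u$ into $C_w$:

- The atoms $B_1,\dots,B_n$ and the atoms $A_i^{u_i}=A_i^{w_i}$ with $i<k$ are unchanged.
- The atom $A_k^0$ becomes $p(x_{k-1},z_k,x_k)=A_k^1$.
- For $i>k$, the atom $A_i^{u_i}$ becomes $p(z_{i-1},z_i,z_i)=B_{i-1}$.

Hence $C_u\preceq C_w$.

Now suppose that $C_w\sigma\subseteq C_u$. The walk $x_0,x_1,\dots,x_n,z_{n+1}$ in $C_w$ has labels $w_1,\dots,w_n,0$. Its image under $\sigma$ is a walk in $C_u$ with the same $n+1$ labels. Every edge raises the subscript by one, and subscripts range from $0$ to $n+1$, so the image starts at $x_0$. No variable has two outgoing edges with the same label. The labels $w_1,\dots,w_{k-1}$, which agree with $u$, therefore lead to $x_{k-1}$. The label $w_k=1$ then leads through $A_k^0$ to $y_k$. But $y_k$ has no outgoing edge, and only $k\le n$ edges have been used. This contradiction shows that $C_w\not\preceq C_u$. ■

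Listing the words in increasing order gives the main result:

**Theorem 3.2** *Suppose that the signature has a predicate symbol of arity at least 3, and let $v\ge9$. Then some proper chain of function free clauses, each with at most $v$ variables and $v/2$ literals, has length $2^{\lfloor v/4\rfloor}>2^{\sqrt v/2}$.*

**Proof:** By Section 2 we may assume that the arity is 3. Let $n=\lfloor v/4\rfloor\ge2$. By Lemma 3.1 the $2^n$ clauses $C_w$ form a proper chain. Each has $2n\le v/2$ literals and at most $3n+1\le v$ variables. Finally, $v<4(n+1)\le4n^2$ gives $n>\sqrt v/2$. ■

Over a fixed signature there are only $2^{O(v\log v)}$ function free clauses of this size, up to renaming of variables. The exponent in Theorem 3.2 is therefore within a factor $O(\log v)$ of the best possible.

### 3.2 A Binary Predicate is Enough

Let $q$ be a binary predicate symbol, read as an unlabelled directed edge. We now record a digit 1 by an edge from a root $r$. Fix $n\ge1$ and take distinct variables $r$, $x_0$, and $x_i,y_i,z_i$ for $1\le i\le n$. The *level* of $r$ is $-1$, and the level of any other variable is its subscript. For $w\in\{0,1\}^n$, let $E_w$ consist of $q(r,x_0)$ and the atoms
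$$
\begin{array}{ll}
q(x_{i-1},x_i)&\text{for }1\le i\le n,\\
q(r,x_i),\ q(x_{i-1},y_i)&\text{for all }i\text{ with }w_i=1,\\
q(r,z_i),\ q(y_{i-1},z_i),\ q(z_{i-1},z_i)&\text{for }2\le i\le n.
\end{array}
$$
This clause has at most $3n+2$ variables and $6n-2$ literals.

**Lemma 3.3** *If $u<w$, then $E_u\prec E_w$.*

**Proof:** Let $k$ be the first difference. Let $\theta$ send $x_k$ to $y_k$, and send both $x_i$ and $y_i$ to $z_i$ for $i>k$. An edge of $E_u$ ending at a level $i>k$ becomes one of the three edges into $z_i$. The edge $q(x_{k-1},x_k)$ becomes $q(x_{k-1},y_k)\in E_w$. All other edges of $E_u$ are unchanged and belong to $E_w$. Hence $E_u\preceq E_w$.

Suppose that $E_w\sigma\subseteq E_u$. Every edge raises the level, and the path $r,x_0,\dots,x_n$ visits all levels. So $\sigma$ preserves levels on this path, and in particular it fixes $r$ and $x_0$. Assume that it fixes $x_{i-1}$, where $1\le i\le k$. Then either $x_i\sigma=x_i$, or $x_i\sigma=y_i$ and $u_i=1$. In the second case $w_i=1$ as well, and $q(r,x_i)\in E_w$ is sent to $q(r,y_i)\notin E_u$, which is impossible. By induction $\sigma$ fixes $x_k$. It therefore fixes $q(r,x_k)\in E_w\setminus E_u$, a contradiction. ■

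Taking $n=\lfloor v/12\rfloor$ we obtain:

**Theorem 3.4** *Suppose that the signature has a predicate symbol of arity at least 2, and let $v\ge12$. Then some proper chain of function free clauses, each with at most $v$ variables and $v/2$ literals, has length $2^{\lfloor v/12\rfloor}$.*

The arity cannot be lowered further. If all predicates have arity at most 1, merging two variables that occur with the same signed predicates gives an equivalent clause. Over a fixed signature, the function free clauses then fall into finitely many equivalence classes.

### 3.3 Large Arity Gives Chains of Binomial Length

The lexicographic order also yields the bound $\binom{\alpha}{l}$ of [2, Theorem 3.10]. Here we borrow a device from [2]: one variable $z$ may be repeated in an atom, while every other variable occurs in it at most once.

Let $p$ have arity $\alpha$. For $s\in\{0,1\}^\alpha$, let $P(s)$ be the atom whose arguments are obtained from $s$ by writing $z$ for each 1 and $x_j$ for the $j$th 0. For example, $P(0101)=p(x_1,z,x_2,z)$.

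Fix $2\le l\le\alpha$. For a word $w\in\{0,1\}^\alpha$ with exactly $l$ ones, define
$$w^{(i)}=w_1\cdots w_{i-1}\,0\,1^{\alpha-i},\qquad D_w=\{P(w^{(i)})\mid w_i=1\}.$$
The clause $D_w$ has $l$ literals. Each $w^{(i)}$ has at most $\alpha-l+1$ zeros, so $D_w$ has at most $\alpha-l+2\le\alpha$ variables.

**Lemma 3.5** *If $u<w$ and both words have exactly $l$ ones, then $D_u\prec D_w$.*

**Proof:** Let $k$ be the first difference and let $m$ be the number of zeros in $u_1\cdots u_k$. Let $\theta$ send $x_j$ to $z$ for all $j>m$. Then $P(s)\theta=P(w^{(k)})\in D_w$ for every word $s$ beginning with $u_1\cdots u_k$. This applies to $s=u$, and to $s=u^{(i)}$ for $i>k$. If $i<k$ and $u_i=1$, then $u^{(i)}=w^{(i)}$ has at most $m$ zeros, so its atom is unchanged and lies in $D_w$. Since $u_k=0$, we have covered all atoms of $D_u$. Thus $D_u\cup\{P(u)\}\preceq D_w$.

If $D_w\preceq D_u$, it follows that $P(u)\sigma=P(u^{(i)})$ for some $\sigma$ and some $i$ with $u_i=1$. Position $i$ forces $z\sigma=x_j$ for some $j$. This is impossible, since $z$ occurs $l\ge2$ times in $P(u)$ and $x_j$ occurs only once in $P(u^{(i)})$. ■

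**Theorem 3.6** *Suppose that the signature has a predicate symbol of arity $\alpha$, and let $1\le l\le\alpha$. Then some proper chain of function free clauses, each with at most $\alpha$ variables and $l$ literals, has length $\binom{\alpha}{l}$.*

**Proof:** For $l\ge2$ apply Lemma 3.5 to the $\binom{\alpha}{l}$ words with $l$ ones. For $l=1$ take the clauses $\{P(0^{\alpha-j}1^j)\}$ for $j=1,\dots,\alpha$. Each step identifies one more variable with $z$, and no substitution can undo this. ■

## 4 On Incomparable Pairings

Pairing is a generalization operation used by the learning algorithms of [6, 1]. For clauses whose arguments are all variables it can be described as follows. Let $F$ have no more variables than $G$. A *matching* is an injection $\mu$ from the variables of $F$ to those of $G$. Up to renaming of variables, the *pairing* it induces is $\{L\in F\mid L\mu\in G\}$.

Let $p$ be ternary, and write $e_0(s,t)=p(s,t,s)$ and $e_1(s,t)=p(s,t,t)$. With $i$ ranging over $1,\dots,n$ and $a,b$ over $\{0,1\}$, and with all the named variables distinct, define
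$$F=\{e_b(x_{i-1},x_i)\},\qquad G=\{e_b(y_{i-1}^a,y_i^b)\}.$$
Both clauses have at most $4n$ literals and at most $2n+2\le4n$ variables.

**Theorem 4.1** *Suppose that the signature has a predicate symbol of arity at least 3, and let $v\ge4$. Then there are two function free clauses, each with at most $v$ variables and $v$ literals, that have $2^{\lfloor v/4\rfloor}$ pairings none of which subsumes another.*

**Proof:** Repeating the last argument commutes with taking pairings, so we may assume that the arity is 3. Let $n=\lfloor v/4\rfloor$. For $w\in\{0,1\}^n$ put $w_0=0$. The matching $x_i\mapsto y_i^{w_i}$ between $F$ and $G$ induces the pairing
$$F_w=\{e_{w_i}(x_{i-1},x_i)\mid 1\le i\le n\}.$$
Suppose that $F_u\sigma\subseteq F_w$. The first two arguments of the atoms show that $\sigma$ maps the directed path $x_0,\dots,x_n$ into itself, so $\sigma$ fixes every $x_i$. The third arguments then give $u=w$. ■

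This is the bound stated in [2, Corollary 5.4]. Choosing $v=4\lceil\log_2 m!\rceil$ gives at least $m!$ pairings with $O(m\log m)$ variables and literals. Hence it also implies [2, Theorem 5.3], which allows $O(m^3\log m)$.
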